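\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Pperp}{P^\perp}
\newcommand{\tPi}{\tilde{\Pi}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Regret of CompAdaGrad:\\ A Short, Self-Contained, Inverse-Free Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CompAdaGrad, due to Mehta, Rendell, Varghese, and Webers, is an online learning
method that adapts a full matrix on a chosen subspace and a diagonal matrix on
the complement. Its regret bound was proved by running two analyses side by
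side, each resting on lemmas from the theory of AdaGrad. We prove the same
bound, with the same constants, in about a page. The only background needed is
the spectral theorem and the optimality condition for a convex minimization.
The work usually done by operator monotonicity, dual norms, and the AdaGrad
trace inequality is done here by expanding one square and evaluating it at
eigenvectors. No matrix is inverted, and a single telescoping sum handles both
subspaces. The argument also covers the rescaled and reweighted versions of the
method, which the original analysis left aside.
\end{abstract}

\section{Introduction}

Adaptive gradient methods choose their geometry from the gradients seen so far.
AdaGrad \citep{duchi2011} does so through a matrix square root, in either an
expensive full-matrix form or a cheap diagonal form. CompAdaGrad
\citep{mehta2016} uses the first form on a low-dimensional subspace and the
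second on its orthogonal complement. The main guarantee for the method,
Theorem~3 of that paper, bounds the regret by a full-matrix term plus a diagonal
term.

The original proof splits the regret into a sum of squared dual norms and a sum
of differences of Bregman divergences, and then splits each across the two
subspaces. Two of the four resulting sums are bounded by Lemmas~4 and~10 of
\citet{duchi2011}. The latter is an induction that relies on the concavity of
$G \mapsto \tr(G^{1/2})$, the gradient of this function, and a limiting argument
for singular matrices. The other two sums are telescoped separately, one of them
using the operator monotonicity of the square root.

We know of no later proof written for CompAdaGrad, but the analysis of AdaGrad
has since been simplified. \citet{gupta2017} show by matrix differentiation that
the preconditioner solves a minimization problem, bound the dual norms by the
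follow-the-leader/be-the-leader lemma, and bound the divergences using the
L\"owner--Heinz theorem. \citet{xie2025} and \citet{kovalev2025} extend this
argument to structured families of preconditioners, including block-diagonal
ones. A more algebraic route starts from a trace identity found in the proof of
Lemma~3.2 of \citet{gratton2026}, which we discuss in Section~\ref{sec:regret}.
Each of these routes passes through the inverse of the preconditioner and then
needs a further result to return to the trace of the preconditioner itself.

Since the final bound contains no inverse, it is natural to look for a proof that
never introduces one. We give such a proof. It is simpler in three ways.
\begin{enumerate}
\item The gradient term is compared directly with the growth of the trace. In an
eigenbasis this comparison is the inequality $2\sqrt{ab} \le a+b$. No dual norm,
matrix derivative, concavity theorem, or auxiliary minimization appears, and
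singular matrices need no special care.
\item The identity behind that comparison also gives the monotonicity of the
square root, so no theorem on matrix functions is imported.
\item The two subspaces are treated by the same formula, and the four sums become
one.
\end{enumerate}

Section~\ref{sec:method} recalls the method and puts it in block form.
Section~\ref{sec:regret} states the regret bound and the one lemma it needs.
Complete proofs are in Appendix~\ref{app:proofs}.

\section{CompAdaGrad: One Large Block and Many Small Ones}
\label{sec:method}

\paragraph{Notation.}
For symmetric $A$, write $\|x\|_A^2 = x^\top A x$. Square roots of matrices are
positive semidefinite, and $\diag(A)$ is $A$ with its off-diagonal entries set to
zero. Fix $\tPi \in \real^{k \times n}$ with $\tPi \tPi^\top = I$, and let
$P = \tPi^\top \tPi$ and $\Pperp = I - P$ be the associated orthogonal
projectors. \citet{mehta2016} take $\tPi$ to be an unscaled subsampled randomized
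Hadamard transform (SRHT), but only the orthonormality of its rows matters.

\paragraph{The online game.}
A convex regularizer $\varphi : \real^n \to \real$ is fixed in advance. In round
$t$, the learner plays $x_t \in \real^n$, sees a convex loss
$f_t : \real^n \to \real$, and picks a subgradient $g_t \in \partial f_t(x_t)$.
The regret against $x^* \in \real^n$ is
\[
\regret_T(x^*) = \sum_{t=1}^T \bigl( f_t(x_t) + \varphi(x_t) - f_t(x^*) - \varphi(x^*) \bigr).
\]

\paragraph{CompAdaGrad.}
Let $G_t = \sum_{s=1}^t g_s g_s^\top$, so that $G_0 = 0$. Given $\eta, \delta > 0$
and a starting point $x_1$, the method analyzed by
\citet[Appendix~A.1]{mehta2016} is
\begin{align}
x_{t+1} &= \argmin_{x \in \real^n}
  \Bigl\{ \eta \ip{g_t}{x} + \eta \varphi(x) + \tfrac12 \|x - x_t\|_{A_t}^2 \Bigr\},
  \label{eqn:update} \\
A_t &= \tPi^\top \bigl( (\tPi G_t \tPi^\top)^{1/2} + \delta I \bigr) \tPi
  + \Pperp \bigl( \diag(\Pperp G_t \Pperp)^{1/2} + \delta I \bigr) \Pperp .
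  \label{eqn:metric}
\end{align}

\paragraph{Block form.}
Let $B_0 = \tPi$, let $B_1, \ldots, B_n$ be the rows of $\Pperp$, and put
$S_{t,j} = (B_j G_t B_j^\top)^{1/2}$. Thus $S_{t,0}$ is $k \times k$ and the other
$S_{t,j}$ are $1 \times 1$. Since $P + (\Pperp)^2 = I$, the definitions give
\begin{equation} \label{eqn:blocks}
\sum_{j=0}^n B_j^\top B_j = I, \qquad
A_t = \delta I + \sum_{j=0}^n B_j^\top S_{t,j} B_j ,
\end{equation}
and every block follows the same recursion:
\begin{equation} \label{eqn:recursion}
S_{t,j}^2 = S_{t-1,j}^2 + (B_j g_t)(B_j g_t)^\top .
\end{equation}

\section{Regret Bounds}
\label{sec:regret}

Let $Z^\perp$ be the $T \times n$ matrix with rows $(\Pperp g_t)^\top$, and let
$\|Z^\perp\|_{2,1}$ be the sum of the Euclidean norms of its columns. For a
comparator $x^*$, set
\[
\rho = \max_{1 \le t \le T} \|P (x^* - x_t)\|_2, \qquad
\rho_\perp = \max_{1 \le t \le T} \|\Pperp (x^* - x_t)\|_\infty .
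\]

\begin{theorem}[\citealp{mehta2016}, Theorem~3] \label{thm:main}
For all $\eta, \delta > 0$, $T \ge 1$, and $x^* \in \real^n$, the iterates
\eqref{eqn:update}--\eqref{eqn:metric} satisfy
\begin{equation} \label{eqn:main}
\begin{split}
\regret_T(x^*) + \varphi(x_{T+1}) - \varphi(x_1)
\le \frac{\delta}{2\eta} \|x^* - x_1\|_2^2
&+ \Bigl( \frac{\rho^2}{2\eta} + \eta \Bigr) \tr \bigl( (\tPi G_T \tPi^\top)^{1/2} \bigr) \\
&+ \Bigl( \frac{\rho_\perp^2}{2\eta} + \eta \Bigr) \|Z^\perp\|_{2,1} .
\end{split}
\end{equation}
In particular, if $x_1$ minimizes $\varphi$, the right-hand side bounds
$\regret_T(x^*)$.
\end{theorem}

Inequality \eqref{eqn:main} is exactly the one at which the original proof ends.
The statement printed by Mehta et al.\ leaves three conventions of that proof
implicit. The term $\varphi(x_{T+1}) - \varphi(x_1)$ is dropped, as it may be for
their $\ell_1$ and squared $\ell_2$ regularizers when $x_1 = 0$. The complement
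has weight $\tau = 1$. Lastly, $\delta I$ is added outside the square root.
Appendix~\ref{app:conventions} shows that the bound can fail without any one of
these conventions, so making them explicit does not weaken the theorem.

The proof applies the following lemma to each block in each round.

\begin{lemma} \label{lem:step}
Let $R$ and $S$ be symmetric positive semidefinite matrices with
$S^2 = R^2 + g g^\top$, and let $\Delta = S - R$. Then $\Delta \succeq 0$, and for
every vector $z$ and every $\eta > 0$,
\[
2 \eta \ip{g}{z} \le \|z\|_S^2 + 2 \eta^2 \tr \Delta .
\]
\end{lemma}

Appendix~\ref{app:regret} proves both the lemma and the theorem.

Several of the ideas there are old. The first inequality in the proof of the
theorem is the standard step for composite mirror descent
\citep{duchi2010,duchi2011}, and bounding a quadratic form by a trace follows
\citet{duchi2011}. Viewing diagonal AdaGrad as a product of scalar blocks is also
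familiar; see, e.g., \citet{gratton2026}. Testing an eigenvector of $S - R$ is a
classical way to prove that the square root is monotone
\citep[Section~1.2]{bhatia2007}. In dimension one, the second half of the lemma
reduces to $s^2 - r^2 \le 2s(s-r)$, the estimate behind the adaptive learning
rates of \citet{auer2002}.

The closest matrix argument that we know is the identity
\[
\tr \bigl( (S+R)^{-1} (S^2 - R^2) \bigr) = \tr (S - R)
\]
for positive definite $R$ and $S$, which \citet{gratton2026} use to obtain a lower
bound. To reach Lemma~\ref{lem:step} from it, one must add the monotonicity of
the square root, the fact that inversion reverses the semidefinite order, the
Fenchel--Young inequality, and a treatment of singular matrices. Our observation
is that the identity in the classical monotonicity argument, read at the
eigenvectors of $S$, already gives the required inequality.

In their Section~2, Mehta et al.\ define a more general method than the one they
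analyze. It uses $\Pi = c\,\tPi$, where $c = \sqrt{n/k}$ for the scaled SRHT, and
\begin{equation} \label{eqn:general-metric}
A_t = \Pi^\top (\Pi G_t \Pi^\top + \delta_r I)^{1/2} \Pi
  + \tau \Pperp \bigl( \diag(\Pperp G_t \Pperp)^{1/2} + \delta_c I \bigr) \Pperp .
\end{equation}
Attaching weights to the blocks extends the proof to this method.

\begin{proposition} \label{prop:general}
For all $\eta, c, \tau, \delta_r, \delta_c > 0$, $T \ge 1$, and $x^* \in \real^n$,
the iterates \eqref{eqn:update} with the matrices \eqref{eqn:general-metric}
satisfy
\begin{align*}
&\regret_T(x^*) + \varphi(x_{T+1}) - \varphi(x_1)
\le \frac{c^2 \sqrt{\delta_r}\, \|P(x^* - x_1)\|_2^2
     + \tau \delta_c \|\Pperp (x^* - x_1)\|_2^2}{2\eta} \\
&\qquad\qquad
+ \Bigl( \frac{c^3 \rho^2}{2\eta} + \frac{\eta}{c^3} \Bigr)
     \tr \bigl( (\tPi G_T \tPi^\top)^{1/2} \bigr)
+ \Bigl( \frac{\tau \rho_\perp^2}{2\eta} + \frac{\eta}{\tau} \Bigr) \|Z^\perp\|_{2,1} .
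\end{align*}
\end{proposition}

See Appendix~\ref{app:general} for the proof. Taking $c = \tau = 1$ and
$\delta_r = \delta_c = \delta$ shows that \eqref{eqn:main} remains true with
$\delta I$ inside the full-matrix square root whenever $\delta \ge 1$. For
$\delta < 1$ it remains true with $\sqrt{\delta}$ in place of $\delta$ in the first
term.

\section{Conclusion}

The regret bound for CompAdaGrad follows from one identity for consecutive square
roots and one telescoping sum. Until its last lines, the proof uses nothing about
the blocks beyond \eqref{eqn:blocks} and \eqref{eqn:recursion}. Inequality
\eqref{eqn:summed} below therefore holds for any matrices $B_j$ with
$\sum_j B_j^\top B_j = I$, even if their row spaces overlap. Full-matrix AdaGrad
is the case of the single block $I$, and diagonal AdaGrad is the case in which
the blocks are the rows of $I$.

\appendix

\section{Proofs}
\label{app:proofs}

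\subsection{Proof of the regret bound}
\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For every $v$ we have
$\|Sv\|_2^2 - \ip{g}{v}^2 = \|Rv\|_2^2 = \|Sv - \Delta v\|_2^2$. Expanding the last
square gives
\begin{equation} \label{eqn:square}
\ip{g}{v}^2 + \|\Delta v\|_2^2 = 2 \ip{Sv}{\Delta v} .
\end{equation}
If $v$ is a unit vector with $\Delta v = \lambda v$, then \eqref{eqn:square} gives
$\lambda^2 \le 2 \lambda\, v^\top S v$, which rules out $\lambda < 0$. Hence
$\Delta \succeq 0$.

If instead $Sv = sv$, then \eqref{eqn:square} gives
$\ip{g}{v}^2 \le 2 s\, v^\top \Delta v$, and so
\[
2 \eta \ip{g}{v} \ip{z}{v}
\le 2 \sqrt{ s \ip{z}{v}^2 \cdot 2 \eta^2\, v^\top \Delta v }
\le s \ip{z}{v}^2 + 2 \eta^2\, v^\top \Delta v .
\]
Summing over an orthonormal eigenbasis of $S$ gives the claimed inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $y_t = x_t - x^*$, $\Delta_{t,j} = S_{t,j} - S_{t-1,j}$, and
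$\rho_j = \max_{1 \le t \le T} \|B_j y_t\|_2$. The left-hand side of
\eqref{eqn:main} equals $\sum_{t=1}^T r_t$, where
\[
r_t = f_t(x_t) - f_t(x^*) + \varphi(x_{t+1}) - \varphi(x^*) .
\]

Fix $t$ and let $z = x_t - x_{t+1} = y_t - y_{t+1}$. The optimality condition for
\eqref{eqn:update} says that $A_t z - \eta g_t$ is a subgradient of $\eta \varphi$
at $x_{t+1}$. Together with $g_t \in \partial f_t(x_t)$, this gives
\begin{align*}
2 \eta r_t
&\le 2 \eta \ip{g_t}{y_t} + 2 \ip{A_t z - \eta g_t}{y_{t+1}} \\
&= 2 \eta \ip{g_t}{z} - \|z\|_{A_t}^2 + \|y_t\|_{A_t}^2 - \|y_{t+1}\|_{A_t}^2 .
\end{align*}
Rearrange, expand into blocks by \eqref{eqn:blocks}, and discard
$-\delta \|z\|_2^2$:
\begin{align}
&2 \eta r_t + \|y_{t+1}\|_{A_t}^2 - \|y_t\|_{A_{t-1}}^2 \nonumber \\
&\qquad \le \sum_{j=0}^n \Bigl( 2 \eta \ip{B_j g_t}{B_j z} - \|B_j z\|_{S_{t,j}}^2
     + \|B_j y_t\|_{\Delta_{t,j}}^2 \Bigr)
\le \sum_{j=0}^n (2 \eta^2 + \rho_j^2) \tr \Delta_{t,j} . \label{eqn:round}
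\end{align}
The last step uses Lemma~\ref{lem:step}, which applies by \eqref{eqn:recursion}.
It bounds the first two terms of each summand by $2 \eta^2 \tr \Delta_{t,j}$. It
also gives $\Delta_{t,j} \succeq 0$, so the third term is at most
$\rho_j^2 \tr \Delta_{t,j}$.

Summing \eqref{eqn:round} over $t$, and using $A_0 = \delta I$, $S_{0,j} = 0$, and
$A_T \succeq 0$, yields
\begin{equation} \label{eqn:summed}
2 \eta \sum_{t=1}^T r_t
\le \delta \|y_1\|_2^2 + \sum_{j=0}^n (2 \eta^2 + \rho_j^2) \tr S_{T,j} .
\end{equation}
For $j = 0$ we have $S_{T,0} = (\tPi G_T \tPi^\top)^{1/2}$, and $\rho_0 = \rho$
because $\|\tPi y\|_2 = \|P y\|_2$. For $j \ge 1$ we have $\rho_j \le \rho_\perp$,
and $S_{T,j}$ is the Euclidean norm of column $j$ of $Z^\perp$. Dividing by
$2 \eta$ gives \eqref{eqn:main}.
\end{proof}

\subsection{Proof for general parameters}
\label{app:general}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
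Keep the notation above, but redefine
$S_{t,0} = (\tPi G_t \tPi^\top + c^{-2} \delta_r I)^{1/2}$. The recursion
\eqref{eqn:recursion} still holds. With $w_0 = c^3$ and $w_j = \tau$ for $j \ge 1$,
the matrices \eqref{eqn:general-metric} are
\[
A_t = \tau \delta_c \Pperp + \sum_{j=0}^n w_j B_j^\top S_{t,j} B_j,
\qquad
A_t \succeq A_0 = c^2 \sqrt{\delta_r}\, P + \tau \delta_c \Pperp \succ 0 .
\]
In the middle expression of \eqref{eqn:round}, both quadratic forms in block $j$
now carry the factor $w_j$. Apply Lemma~\ref{lem:step} with $\eta / w_j$ in place
of $\eta$ and multiply by $w_j$. This bounds the $j$th summand by
$(2 \eta^2 / w_j + w_j \rho_j^2) \tr \Delta_{t,j}$. Summing over $t$,
\[
2 \eta \sum_{t=1}^T r_t
\le \|y_1\|_{A_0}^2
+ \sum_{j=0}^n \Bigl( \frac{2 \eta^2}{w_j} + w_j \rho_j^2 \Bigr) \tr (S_{T,j} - S_{0,j}) .
\]
The terms with $j \ge 1$ are identified as before. For $j = 0$, apply
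$\sqrt{\mu + a} - \sqrt{a} \le \sqrt{\mu}$ with $a = c^{-2} \delta_r$ to each
eigenvalue $\mu$ of $\tPi G_T \tPi^\top$. This gives
$\tr (S_{T,0} - S_{0,0}) \le \tr \bigl( (\tPi G_T \tPi^\top)^{1/2} \bigr)$.
\end{proof}

\subsection{Necessity of the conventions}
\label{app:conventions}

The following examples are not used in the proofs. In each, the losses and the
regularizer are nonnegative, and $x^* = 0$ is an optimal comparator.

\paragraph{The starting point.}
Take $n = k = T = 1$, $f_1 = 0$, $\varphi(x) = \lambda |x|$, and $x_1 = 1$. The
regret is $\lambda$, while the right-hand side of \eqref{eqn:main} is
$\delta / (2\eta)$. Taking $\lambda$ large shows that
$\varphi(x_{T+1}) - \varphi(x_1)$ cannot be dropped for arbitrary $x_1$.

\paragraph{The weight of the complement.}
Multiply the second term of \eqref{eqn:metric} by $\tau$. Take $n = 2$, $k = 1$,
$\varphi = 0$, $f_t(x) = |\ip{v}{x}|$, and $x_1 = v$, where $v$ is a unit vector in
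the image of $\Pperp$. Every step is parallel to $v$ and has length at most
$\eta / (\tau \delta)$. As $\tau \to \infty$ with $T$ fixed, the regret tends to $T$,
while the right-hand side of \eqref{eqn:main} tends to a quantity of order
$\sqrt{T}$. So \eqref{eqn:main} cannot hold for all $\tau$ and $T$.

\paragraph{The position of $\delta$.}
Use \eqref{eqn:general-metric} with $n = k = c = \tau = 1$ and
$\delta_r = \delta_c = \delta < 1$. Take $\varphi = 0$, $x_1 = 1$, and
$f_t(x) = \varepsilon |x|$ with $\varepsilon = \sqrt{\delta} / (\eta T)$. Every step
has length at most $\eta \varepsilon / \sqrt{\delta} = 1/T$, so
$1 - (t-1)/T \le x_t \le 1$ for $t \le T$. The regret is therefore at least
$\varepsilon (T+1)/2 > \sqrt{\delta} / (2\eta)$. The right-hand side of
\eqref{eqn:main} equals
\[
\frac{\delta}{2\eta} + \Bigl( \frac{1}{2\eta} + \eta \Bigr) \varepsilon \sqrt{T},
\]
which tends to $\delta / (2\eta) < \sqrt{\delta} / (2\eta)$ as $T \to \infty$. Thus
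\eqref{eqn:main} fails for this variant when $\delta < 1$, and the factor
$\sqrt{\delta_r}$ in Proposition~\ref{prop:general} is needed.

\end{document}
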